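\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\N}{\mathcal N}
\newcommand{\Var}{\operatorname{Var}}

\title{Inference with a metamodel for the Monte Carlo log-likelihood: the number of simulations required and the shortest confidence intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference for a model defined by a simulator can be based on a quadratic metamodel for Monte Carlo estimates of the log-likelihood. Park supported this approach by proving local asymptotic normality (LAN) for the unobserved mean function of the estimates, and argued heuristically that $n$ observations call for at least order $n$ simulations. We prove that a computable metamodel has the same LAN expansion once the number of simulations satisfies $M\gg\sqrt n$. With $k\ge3$ bounded derivatives the threshold is $n^{1/(k-1)}$, and it cannot be lowered. For every budget $M\gg\log n$ we find, with its exact constant, the asymptotic minimax length of an equal-tailed confidence interval for a linear contrast of the simulation-based proxy. The minimum is over all sequential designs and accounts for both sampling and simulation error. We verify the assumptions for the bootstrap particle filter with any fixed number of particles in uniformly mixing models.
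\end{abstract}

\textbf{keywords:} simulation-based inference, local asymptotic normality, sequential design, Kolmogorov inequality, particle filter

\section{Introduction}

Many stochastic models are specified only by a program that simulates them \cite{DG}. The likelihood of the data $Y=Y_{1:n}$ is then unavailable. A run of the simulator, or of a particle filter built on it, still yields a random estimate $\ell^S(\theta)$ of the log-likelihood. Its standard deviation is typically of order $\sqrt n$, while the log-likelihood varies by $O(1)$ across a confidence region. We ask how many runs are needed before this noise stops mattering, and what can be achieved with fewer.

Ionides et al.\ \cite{Ion} pooled the runs by fitting a quadratic. Park \cite{Park} observed that such a fit estimates $\mu(\theta)=\E\{\ell^S(\theta)\mid Y\}$, whose statistical properties differ from those of the log-likelihood. The target of inference becomes the \emph{simulation-based proxy} $\theta_*$, the maximizer of $\E\mu(\theta)$. The central result of that work \cite[Proposition 1]{Park} is that, uniformly for bounded $t$,
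\begin{equation}\label{eq:park}
\mu(\theta_*+t/\sqrt n)-\mu(\theta_*)=S_n^\top t-\tfrac12t^\top K_2t+o_p(1),\qquad S_n\Rightarrow\N(0,K_1).
\end{equation}
However, $\mu$ is not observed, and \eqref{eq:park} says nothing about a function computed from $M$ runs. The accompanying test \cite[Proposition 5]{Park} is derived within an exactly quadratic Gaussian metamodel, with the variance parameters taken to be estimated without error. A heuristic in \cite[Section 2.3]{Park} suggests $n\lesssim M\ll n^2$ and predicts that simulation error dominates when $M\ll n$.

The present paper strengthens this theory in three ways. First, we construct from $M$ runs a quadratic that itself satisfies \eqref{eq:park}, with the same $S_n$, whenever $M\gg n^{1/(k-1)}$. Here $k$ is the order of smoothness. Park's smoothness assumptions correspond to $k=3$, so $M\gg\sqrt n$ is enough. Second, and this is our main result, we determine the exact asymptotic length of the shortest equal-tailed confidence interval above, at and below this threshold. Third, we derive all of our assumptions, and hence \eqref{eq:park}, for a particle filter with a fixed number of particles.

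\begin{ex}
Let $\theta$ be scalar, let $|\mu'''|\le nL$, and let a run near $\theta_*$ have variance about $n\sigma^2$. Write $z$ for the upper $\alpha/2$ normal quantile. The smallest half-width that an equal-tailed $1-\alpha$ interval can guarantee is asymptotically
\[
\frac1{K_2}\max_{0\le b\le z}\left\{\sqrt{\frac{K_1(z^2-b^2)}n}+\left(\frac{9L\sigma^2b^2}{8nM}\right)^{1/3}\right\}.
\]
An optimal design spends $O(\log n)$ runs on a pilot estimate and splits the rest between two points, one on each side of it. When $M\asymp\sqrt n$, their distance from the pilot is of order $n^{-1/4}$. The heuristic in \cite{Park} confines the design to a window of order $n^{-1/2}$, which explains its larger budget.
\end{ex}

Our problem is related to optimization from noisy function values. With $N$ evaluations, the optimal rate for locating a maximum is $N^{-(k-1)/(2k)}$ \cite{Fab,Chen,PT}. Two-stage procedures attain it \cite{BGZ}, and the dependence on dimension has recently been determined \cite{Yu,Zhang}. The exponent $1/(k-1)$ is what this rate predicts with $N=nM$. These results, however, leave the constant undetermined, and their objective function carries no sampling error. For derivative estimation with $k=3$ and a fixed design, Lam, Li and Zhang \cite{LLZ} proved that central differences are minimax among linear estimators. Their lower bound on the mean squared error of general estimators uses a supremum-norm modulus of continuity, as ours does, but it is a factor of about $8.6$ below their upper bound. Mendes \cite{Men} combines sampling and computational error when simulated \emph{scores} are available, which is not the case here.

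The principle that a hardest pair of hypotheses and a bias-adjusted linear estimator match exactly for one-sided inference comes from Donoho \cite{Don} and Armstrong and Koles\'ar \cite{AK}, who treat fixed Gaussian experiments. We show that the match persists when the design is chosen sequentially. The extremal problems that then arise are those of Kolmogorov \cite{Kol} and Stechkin \cite{Ste,Are}. To our knowledge, the resulting constant is new even in the regime where sampling error is negligible.

Section~\ref{sec:setting} gives the setting. Section~\ref{sec:fit} constructs the metamodel and establishes its LAN property. Section~\ref{sec:uq} finds the shortest intervals. Section~\ref{sec:pomp} treats the particle filter, and Section~\ref{sec:disc} discusses the scope of the results. Proofs are in the supplementary text that follows the references.

\section{Simulation-based inference under a budget}\label{sec:setting}

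\subsection{Runs and procedures}

The parameter space $\Theta\subset\R^d$ is a closed ball. A \emph{run} at $\theta$ returns terms $\ell^S_1(\theta),\dots,\ell^S_n(\theta)$ with sum $\ell^S(\theta)$. As in \cite{Park}, each run uses fresh random numbers: given the data and all earlier runs, its law depends only on $\theta$ and $Y$. Put
\[
\mu_i(\theta)=\E\{\ell^S_i(\theta)\mid Y\},\qquad F_n=\frac1n\sum_{i=1}^n\mu_i,\qquad
\xi(\theta)=\frac{\ell^S(\theta)-\mu(\theta)}{\sqrt n},\qquad \sigma_n^2(\theta)=\E\{\xi(\theta)^2\mid Y\}.
\]

\begin{defn}[Procedure]
A \emph{procedure with budget} $M=M_n$ makes at most $M$ runs. Each simulation point, and the final output, may be any measurable function of the data, the earlier runs and auxiliary random numbers. The procedure has no other access to the model.
\end{defn}

The model and $\theta_*$ may change with $n$, while $\Theta$, $k$, $K_1$, $K_2$, $\sigma$ and $L$ below do not. Allowing such sequences is how we express uniformity over models. Limits are taken as $n\to\infty$, and $a_n\gg b_n$ means $a_n/b_n\to\infty$.

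\subsection{Assumptions}

Write $|F|_j=\sup_{\theta\in\Theta}\sup_{\|e\|=1}|(e^\top\nabla)^jF(\theta)|$. Fix an integer $k\ge3$, and set $\gamma=1-1/k$ and $R=\lceil\log n\rceil$.

\begin{assum}\label{a:smooth}
$F_n$ is $k$ times continuously differentiable, and $|F_n|_3+|F_n|_k=O_p(1)$.
\end{assum}

\begin{assum}\label{a:lan}
The point $\theta_*$ stays bounded away from the boundary of $\Theta$. For positive definite $K_1$ and $K_2$,
\[
S_n:=\sqrt n\,\nabla F_n(\theta_*)\Rightarrow\N(0,K_1),\qquad H_n:=-\nabla^2F_n(\theta_*)\to_pK_2 .
\]
\end{assum}

For $k=3$ these two conditions follow from Assumptions 1--5 of \cite{Park}, when $\Theta$ is a ball around $\theta_*$ inside the neighborhood used there. The next condition makes precise two properties that are used informally in that paper: a Monte Carlo variance of order $n$, and identifiability.

\begin{assum}\label{a:id}
We have $\sup_\theta\sigma_n^2(\theta)=O_p(1)$. For each $\delta>0$ there is $c>0$ such that, with probability tending to one, $F_n(\theta)\le F_n(\theta_*)-c$ for all $\theta$ with $\|\theta-\theta_*\|\ge\delta$.
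\end{assum}

The LAN result needs nothing more. Exact constants require Assumption~\ref{a:const}, and estimation of $K_1$ requires Assumption~\ref{a:block}. We never assume that a single run is approximately normal.

\begin{assum}\label{a:const}
For a known $L>0$, $|F_n|_k\le L+o_p(1)$. Moreover, $\sup_\theta\E\{\xi(\theta)^4\mid Y\}=O_p(1)$, and there is $\sigma>0$ such that $\sup_{\|\theta-\theta_*\|\le\delta_n}|\sigma_n^2(\theta)-\sigma^2|\to_p0$ whenever $\delta_n\to0$.
\end{assum}

\begin{assum}\label{a:block}
Split $\{1,\dots,n\}$ into consecutive blocks $I_l$ of length $R$, the last possibly shorter, and let $\Gamma_l=\sum_{i\in I_l}\nabla\mu_i(\theta_*)$. The $\mu_i$ are three times continuously differentiable, $n^{-1}\sum_l\Gamma_l\Gamma_l^\top\to_pK_1$, and
\[
\frac1n\sum_i(|\mu_i|_2+|\mu_i|_3)^2=O_p(1),\qquad
\sup_\theta\frac1n\sum_l\Var\Big\{\sum_{i\in I_l}\ell_i^S(\theta)\Bigm|Y\Big\}=O_p(1).
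\]
\end{assum}

A sequence of models satisfying Assumptions~\ref{a:smooth}--\ref{a:block} is called \emph{admissible}.

\section{Estimation of the metamodel}\label{sec:fit}

We use the one-step method \cite[Section 5.7]{vdV}. A cheap pilot supplies a location and a curvature, and the remaining runs estimate the slope. Throughout, $\bar F_m(\theta)$ denotes the average of $\ell^S(\theta)/n$ over $m$ fresh runs, and $e_1,\dots,e_d$ is the standard basis. If a requested point lies outside $\Theta$ or a step is undefined, the procedure returns an arbitrary value. The proofs show that this has probability tending to zero.

\subsection{Pilot estimation of $\theta_*$, $K_1$, $K_2$ and $\sigma^2$}

With $s=(nR)^{-1/6}$, define a symmetric matrix $\hat H(\theta)$ by
\[
\hat H(\theta)_{ij}=-\frac1{4s^2}\sum_{a,b\in\{-1,1\}}ab\,\bar F_R(\theta+sae_i+sbe_j),\qquad i\le j.
\]
The \emph{central difference} of a function $F$ at $\theta$ with step $h$ is the vector with entries $\{F(\theta+he_i)-F(\theta-he_i)\}/(2h)$. Algorithm~\ref{alg:pilot} uses $M_0=O(\log n)$ runs. Its last line adapts the block method of \cite[Section 3.3]{Park}.

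\begin{algorithm}[ht]
\caption{Pilot estimation}\label{alg:pilot}
\begin{algorithmic}[1]
\State Make one run at each of $R$ points whose covering radius in $\Theta$ tends to zero. Let $\theta^0$ be the point with the largest $\ell^S$, and compute $H^0=\hat H(\theta^0)$.
\State For $j=0,\dots,R-1$, set $\theta^{j+1}=\theta^j+(H^0)^{-1}g^j$, where $g^j$ is the central difference of $\bar F_1$ at $\theta^j$ with step $n^{-1/6}$.
\State Set $\tilde\theta=\theta^R$ and $\hat K_2=\hat H(\tilde\theta)$.
\State Let $\hat\sigma^2$ be the sample variance of $\ell^S(\tilde\theta)/\sqrt n$ over $R$ runs.
\State Make $R$ runs at each point $\tilde\theta\pm R^{-1/3}e_i$. Let $\hat\Gamma_l$ be the central difference of the averaged sums over block $I_l$, and set $\hat K_1=n^{-1}\sum_l\hat\Gamma_l\hat\Gamma_l^\top$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{p:pilot}
Under Assumptions~\ref{a:smooth}--\ref{a:id}, $\tilde\theta-\theta_*=O_p(n^{-1/3})$, $\hat K_2-H_n=o_p(n^{-1/6})$, and
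\begin{equation}\label{eq:onestep}
\nabla F_n(\tilde\theta)+\hat K_2(\tilde\theta-\theta_*)=S_n/\sqrt n+o_p(n^{-1/2}).
\end{equation}
If Assumption~\ref{a:const} also holds, then $\hat\sigma^2\to_p\sigma^2$. If Assumption~\ref{a:block} also holds, then $\hat K_1\to_pK_1$.
\end{prop}

\subsection{Estimation of the slope}

Define
\[
\mathcal K_r=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(r+1)}}{(2j+1)^{r+1}},\qquad C_k=\frac{\mathcal K_{k-1}}{\mathcal K_k^{\gamma}},
\]
so that $C_3=(9/8)^{1/3}$. Kolmogorov's inequality \cite{Kol} states that every bounded $f:\R\to\R$ with Lipschitz $f^{(k-1)}$ satisfies
\begin{equation}\label{eq:kol}
\|f'\|_\infty\le C_k\|f\|_\infty^{\gamma}\|f^{(k)}\|_\infty^{1-\gamma}.
\end{equation}
It is attained by a periodic function $\varphi$, a rescaled Euler spline, with $\|\varphi\|_\infty=\|\varphi^{(k)}\|_\infty=1$ and $\varphi'(0)=C_k$. The dual problem of finding a best differentiation formula is Stechkin's \cite{Ste,Are}. We need a version of its solution with finitely many nodes, and include a proof for completeness.

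\begin{prop}\label{p:stencil}
For each $\eta>0$ there are $x_{\max}<\infty$, finitely many nodes $x_j\in[-x_{\max},x_{\max}]$ and nonzero weights $w_j$ such that $W:=\sum_j|w_j|\le(1+\eta)\gamma C_k$ and, for all $f\in C^k[-x_{\max},x_{\max}]$,
\[
\Big|f'(0)-\sum_jw_jf(x_j)\Big|\le(1+\eta)(1-\gamma)C_k\|f^{(k)}\|_\infty .
\]
For $k=3$, the central difference with nodes $\pm3^{1/3}$ achieves $\eta=0$.
\end{prop}

Given a unit vector $e$, a step $h$ and an allowance of $m$ runs, we estimate $e^\top\nabla F_n(\tilde\theta)$ by
\[
\hat D(e,h,m)=\frac1h\sum_jw_j\bar F_{m_j}(\tilde\theta+hx_je),\qquad m_j=\lfloor m|w_j|/W\rfloor .
\]
Allocation in proportion to $|w_j|$ is Elfving's rule \cite{Elf}. Conditionally on the data and the pilot, as $m\to\infty$,
\begin{equation}\label{eq:bv}
|\mathrm{bias}|\le(1+\eta)(1-\gamma)C_kh^{k-1}|F_n|_k,\qquad
\mathrm{variance}=\frac{\{1+o(1)\}W}{nmh^2}\sum_j|w_j|\,\sigma_n^2(\tilde\theta+hx_je).
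\end{equation}

\subsection{Local asymptotic normality for the fitted metamodel}

Fix any formula from Proposition~\ref{p:stencil}. Let $\hat g$ have entries $\hat D(e_i,(nM)^{-1/(2k)},M/(2d))$, and define
\[
\hat\mu(\theta)=n\big\{\hat g^\top(\theta-\tilde\theta)-\tfrac12(\theta-\tilde\theta)^\top\hat K_2(\theta-\tilde\theta)\big\},\qquad
\hat\theta=\tilde\theta+\hat K_2^{-1}\hat g .
\]
This takes at most $M_0+M/2$ runs and does not use $L$.

\begin{prop}[LAN for the fitted metamodel]\label{p:lan}
Suppose that Assumptions~\ref{a:smooth}--\ref{a:id} hold and $M\gg n^{1/(k-1)}$. Then, uniformly for bounded $t$,
\[
\hat\mu(\theta_*+t/\sqrt n)-\hat\mu(\theta_*)=S_n^\top t-\tfrac12t^\top K_2t+o_p(1),
\]
and
\begin{equation}\label{eq:oracle}
\sqrt n(\hat\theta-\theta_*)=K_2^{-1}S_n+o_p(1).
\end{equation}
If Assumption~\ref{a:block} also holds, then $n(\hat\theta-\theta_*)^\top\hat K_2\hat K_1^{-1}\hat K_2(\hat\theta-\theta_*)\Rightarrow\chi^2_d$.
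\end{prop}

The last statement gives tests and confidence ellipsoids with all nuisance quantities estimated. There is no upper restriction on $M$.

\section{Optimal uncertainty quantification for the proxy $\theta_*$}\label{sec:uq}

\subsection{The shortest confidence interval at a given budget}

Fix $v\in\R^d\setminus\{0\}$ and $\alpha\in(0,1)$. Write $z_p=\Phi^{-1}(1-p)$, where $\Phi$ is the standard normal distribution function.

\begin{defn}[Equal-tailed interval]
An interval $[\underline T,\overline T]$ for $v^\top\theta_*$ is \emph{equal-tailed at level} $1-\alpha$ if both $\Prob(\overline T<v^\top\theta_*)$ and $\Prob(\underline T>v^\top\theta_*)$ have upper limit at most $\alpha/2$.
\end{defn}

Let $u=K_2^{-1}v$ and $V=u^\top K_1u$. The scales of the sampling error and the simulation error are
\[
A_n=\sqrt{V/n},\qquad B_n=C_k\|u\|L^{1/k}\big(\sigma/\sqrt{nM}\big)^{\gamma}.
\]
For $z>0$ define
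\begin{equation}\label{eq:r}
r_n(z)=\max_{0\le b\le z}\Big\{A_n\sqrt{z^2-b^2}+B_nb^\gamma\Big\},\qquad h_n=\Big(\frac{\sigma b_n}{L\sqrt{nM}}\Big)^{1/k},
\end{equation}
where $b_n$ is the maximizer. A hat on any of these quantities means that $\hat K_1$, $\hat K_2$ and $\hat\sigma$ have been substituted. Our interval is centered at
\begin{equation}\label{eq:T}
T=v^\top\tilde\theta+\|\hat u\|\,\hat D\big(\hat u/\|\hat u\|,\,\hat h_n,\,M-M_0\big).
\end{equation}
Thus all runs after the pilot lie on one line, whatever the dimension.

\begin{prop}[Exact minimax length]\label{p:main}
Let $z=z_{\alpha/2}$ and $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $M\gg\log n$, and use Proposition~\ref{p:stencil} with $\eta/2$ in \eqref{eq:T}. Under every admissible sequence, $T\pm(1+\eta)\hat r_n(z)$ is equal-tailed at level $1-\alpha$, and $\hat r_n(z)/r_n(z)\to_p1$.
\item[(b)] Let $M\ge1$ be any budget. For every choice of $(K_1,K_2,\sigma,L)$ there are two admissible sequences with these constants for which the following holds. No procedure with budget $M$ gives an interval that, under both sequences, is equal-tailed at level $1-\alpha$ and has half-width at most $(1-\eta)r_n(z)$ with probability tending to one.
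\end{enumerate}
In the two sequences of part (b), the observations are iid from the model at a parameter $\theta_0$, the estimator $\exp\ell^S(\theta)$ is unbiased for the likelihood, and $\theta_*=\theta_0$.
\end{prop}

\begin{corollary}\label{c:regimes}
Suppose that $M/n^{1/(k-1)}\to\kappa\in[0,\infty]$. Then
\[
r_n(z)\sim\begin{cases}
z\sqrt{V/n},&\kappa=\infty,\\[2pt]
n^{-1/2}\displaystyle\max_{0\le b\le z}\big\{\sqrt{V(z^2-b^2)}+C_k\|u\|L^{1/k}(\sigma b/\sqrt\kappa)^\gamma\big\},&0<\kappa<\infty,\\[6pt]
C_k\|u\|L^{1/k}\big(z\sigma/\sqrt{nM}\big)^\gamma,&\kappa=0.
\end{cases}
\]
If $\kappa<\infty$, no procedure satisfies \eqref{eq:oracle} under all admissible sequences.
\end{corollary}

Dropping the equal-tail requirement gains little.

\begin{corollary}\label{c:all}
For $\alpha<1/2$, Proposition~\ref{p:main}(b) holds with $r_n(z_\alpha)$ for all intervals of asymptotic coverage at least $1-\alpha$. Moreover, $r_n(z_{\alpha/2})/r_n(z_\alpha)\le z_{\alpha/2}/z_\alpha$, which is below $1.2$ at $\alpha=0.05$.

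If $k=3$ and $\log n\ll M\ll\sqrt n$, compute $T$ with the central difference and $z=1.65$. Under every admissible sequence, $T\pm\hat r_n(1.65)$ has asymptotic coverage at least $95\%$, and its half-width is asymptotically within $0.3\%$ of the lower bound $r_n(z_{0.05})$.
\end{corollary}

\subsection{Necessity of the threshold for a fixed model}

The models in Proposition~\ref{p:main}(b) change with $n$. The exponent $1/(k-1)$ is also necessary for a fixed model of the simplest kind. We modify \cite[Example 2]{Park} by letting the latent variance depend on $\theta$.

\begin{ex}\label{ex:normal}
Let $\Theta=[-1,1]$ and $\theta_0=0$. Let $\mathcal U$ be the set of $f\in C^k(\Theta)$ with $f(0)=0$ and $\|f\|_{C^k}:=\max_{0\le j\le k}\|f^{(j)}\|_\infty<1/2$. For $f\in\mathcal U$, the latent variables are iid $\N(\theta,1+f(\theta))$ and $Y_i\mid X_i\sim\N(X_i,1)$. A run draws new latent variables $X_i'$ and returns $\ell_i^S=-\frac12(Y_i-X_i')^2-\frac12\log2\pi$. Up to a term free of $\theta$, $F_n(\theta)=-\frac12\{(\theta-\bar Y)^2+f(\theta)\}$. The proxy $\theta_*(f)$ is the unique root of $2\theta+f'(\theta)$. Each such model is admissible, with $S_n=\sqrt n\,\bar Y$, $K_1=2$ and $K_2=1+f''(\theta_*)/2$.
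\end{ex}

\begin{prop}\label{p:fixed}
In Example~\ref{ex:normal}, let $\liminf M/n^{1/(k-1)}=0$. Let $T_n$ be any estimator with budget $M$, even one that sees all simulated latent variables. The set of $f$ for which $T_n-\theta_*(f)=O_p(n^{-1/2})$ is meagre in $\mathcal U$. In particular, $T_n$ fails to be $\sqrt n$-consistent for a dense set of $f$.
\end{prop}

\section{Application to the bootstrap particle filter}\label{sec:pomp}

Let the latent Markov chain have transition density $q_\theta(x,x')$ with respect to a probability measure $\nu$, and let $g_\theta(y\mid x)$ be the measurement density. The data come from the stationary process at $\theta_0$. A run is one pass of the bootstrap filter \cite{GSS} with $J$ particles and multinomial resampling, started from $q_\theta(x_0,\cdot)$ for a fixed $x_0$. It returns $\ell_i^S(\theta)=\log\{J^{-1}\sum_jg_\theta(Y_i\mid X_i^j)\}$.

\begin{prop}\label{p:pf}
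Fix $J\ge1$. Suppose that $\log q_\theta$ and $\log g_\theta$ are $k$ times continuously differentiable in $\theta$, with derivatives of orders $0,\dots,k$ bounded uniformly in all arguments. Then, almost surely, $F_n\to F$ in $C^k(\Theta)$ and $\sigma_n^2\to\sigma_\infty^2$ uniformly, for nonrandom $F$ and continuous nonrandom $\sigma^2_\infty$.

Suppose further that $F$ has a unique maximizer $\theta_*$, which is interior. Then $K_1=\lim\Var(S_n)$ exists. If $K_1$ and $K_2=-\nabla^2F(\theta_*)$ are positive definite and $\sigma^2=\sigma_\infty^2(\theta_*)>0$, then Assumptions~\ref{a:smooth}--\ref{a:block} hold for every positive $L\ge|F|_k$.
\end{prop}

Here $\theta_*$ is the limiting proxy, which differs from the maximizer of $\E F_n$ by $O(1/n)$. Inference that is asymptotically as precise as with $\mu$ known therefore takes $n^{1+1/(k-1)}$ simulated transitions, times an arbitrarily slowly diverging factor. The prescription $M\gtrsim n$ takes at least order $n^2$.

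\section{Discussion}\label{sec:disc}

The LAN property passes from the mean function to a computable metamodel at the budget $n^{1/(k-1)}$, and formula \eqref{eq:r} gives the exact cost of any smaller budget down to $M\gg\log n$.

As in \cite{Park}, the target is the proxy, and we do not remove a difference between $\theta_*$ and $\theta_0$. The lower bounds concern independent runs on the observed data. They do not cover common random numbers or methods that simulate new data sets. The optimal interval uses a bound $L$, as bias-aware intervals generally do. The pilot was tuned for the proofs, and we have not studied its finite-sample performance. The exact constant for joint confidence regions at or below the threshold remains open.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary text}

The letters $C$ and $C'$ denote constants independent of $n$, whose values may change. We repeatedly use the fact that a conditional second moment of order $O_p(a_n^2)$ implies a size of order $O_p(a_n)$.

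\section{Proofs for Section~\ref{sec:fit}}

\subsection{Proof of Proposition~\ref{p:pilot}}

\emph{Initial point.} The largest of the $R$ errors $|\bar F_1-F_n|$ in line 1 is $O_p(\sqrt{R/n})$. By Taylor's theorem, the design point nearest to $\theta_*$ has $F_n\ge F_n(\theta_*)-o_p(1)$. The same inequality therefore holds at $\theta^0$, and Assumption~\ref{a:id} gives $\theta^0-\theta_*\to_p0$.

The formula defining $\hat H$ is exact for quadratics. Hence, at any previously determined point $\theta=\theta_*+o_p(1)$,
\begin{equation}\label{eq:hess}
\hat H(\theta)+\nabla^2F_n(\theta)=O_p\big(s+s^{-2}(nR)^{-1/2}\big)=O_p\big((nR)^{-1/6}\big).
\end{equation}
In particular, $H^0\to_pK_2$.

\emph{Iteration.} Let $E$ be the event that $|F_n|_3$, $\sup_\theta\sigma_n^2(\theta)$ and $\|S_n\|$ are at most $C$, and that $\|\theta^0-\theta_*\|$, $\|H_n-K_2\|$ and $\|H^0-K_2\|$ are at most $\delta$. It is determined before line 2. By taking $C$ large, we can make $\liminf\Prob(E)$ as close to one as we wish, for all $\delta>0$.

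Let $\Psi(\theta)=\theta+(H^0)^{-1}\nabla F_n(\theta)$, and recall the expansion
\begin{equation}\label{eq:taylor}
\nabla F_n(\theta)=S_n/\sqrt n-H_n(\theta-\theta_*)+O\big(|F_n|_3\|\theta-\theta_*\|^2\big).
\end{equation}
If $\delta$ is small enough in terms of $C$ and $K_2$, then on $E$
\[
\|\Psi(\theta)-\theta_*\|\le\tfrac12\|\theta-\theta_*\|+C'n^{-1/2}\qquad\text{whenever }\|\theta-\theta_*\|\le\delta .
\]
We also take $2\delta$ smaller than the distance from $\theta_*$ to the boundary.

Let $\tau$ be the first $j$ with $\|\theta^j-\theta_*\|>\delta$, and put $\epsilon_j=1_E1_{\{j<\tau\}}\|\theta^{j+1}-\Psi(\theta^j)\|$. On $E\cap\{j<\tau\}$, the conditional bias and standard deviation of $g^j$ are both $O(n^{-1/3})$. Thus $\E\epsilon_j\le C'n^{-1/3}$. For large $n$, the event $E\cap\{\tau\le R\}$ forces some $\epsilon_j>\delta/4$, so it has probability $O(Rn^{-1/3})$. On the rest of $E$,
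\[
\|\tilde\theta-\theta_*\|\le2^{-R}\delta+2C'n^{-1/2}+\sum_{j<R}2^{j+1-R}\epsilon_j=O_p(n^{-1/3}),
\]
because $2^{-R}\le n^{-1/2}$. Together with \eqref{eq:hess}, this gives $\hat K_2-H_n=o_p(n^{-1/6})$. By \eqref{eq:taylor}, the remainder in \eqref{eq:onestep} is $(\hat K_2-H_n)(\tilde\theta-\theta_*)+O_p(n^{-2/3})=o_p(n^{-1/2})$.

\emph{Variance estimates.} Under Assumption~\ref{a:const}, $\hat\sigma^2$ has conditional mean $\sigma_n^2(\tilde\theta)\to_p\sigma^2$ and conditional variance $O_p(1/R)$.

Under Assumption~\ref{a:block}, the conditional mean of $\hat\Gamma_l$ is within
\[
C(\|\tilde\theta-\theta_*\|+R^{-2/3})\sum_{i\in I_l}(|\mu_i|_2+|\mu_i|_3)
\]
of $\Gamma_l$. By Cauchy--Schwarz, the sum of the squares of these bounds, divided by $n$, is $O_p(R\cdot R^{-4/3})$. The sum of the conditional variances, divided by $n$, is $O_p(R^{-1}R^{2/3})$. Hence $n^{-1}\sum_l\|\hat\Gamma_l-\Gamma_l\|^2\to_p0$. Another application of Cauchy--Schwarz gives $\hat K_1\to_pK_1$. \qed

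\subsection{Proof of Proposition~\ref{p:stencil}}

Let $\mathcal X_m=2^{-m}\mathbb Z\cap[-m,m]$. For $f\in C^k[-m,m]$ put
\[
N_m(f)=C_k\Big\{\gamma\max_{\mathcal X_m}|f|+(1-\gamma)\max_{[-m,m]}|f^{(k)}|\Big\}.
\]
We claim that, for some $m$, $|f'(0)|\le(1+\eta)N_m(f)$ for all $f$. Otherwise there are $f_m$ with $f_m'(0)=1$ and $N_m(f_m)<1/(1+\eta)$. Their Taylor polynomials of degree $k-1$ at zero are bounded at $k$ fixed dyadic points, so their coefficients are bounded. By the Arzel\`a--Ascoli theorem, a subsequence converges locally in $C^{k-1}$ to some $f$. We may also arrange that the two maxima in $N_m(f_m)$ converge, to $a_0$ and $a_k$ say. Then $f'(0)=1$, $\|f\|_\infty\le a_0$, and $f^{(k-1)}$ is $a_k$-Lipschitz. By \eqref{eq:kol} and the weighted arithmetic--geometric mean inequality,
\[
1\le C_k\{\gamma a_0+(1-\gamma)a_k\}\le1/(1+\eta),
\]
a contradiction.

Fix such an $m$ and take $x_{\max}=m$. By the Hahn--Banach theorem, the linear functional $(f|_{\mathcal X_m},f^{(k)})\mapsto f'(0)$ extends to $\R^{\mathcal X_m}\times C[-m,m]$ with the same bound. Its restriction to the first factor is a weight vector with $\sum_j|w_j|\le(1+\eta)\gamma C_k$. Its restriction to the second factor has norm at most $(1+\eta)(1-\gamma)C_k$. Discarding zero weights proves the first statement.

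For $k=3$, the central difference at $\pm x$ has $W=1/x$ and error at most $x^2\|f'''\|_\infty/6$. At $x=3^{1/3}$ we have $1/x=2C_3/3$ and $x^2/6=C_3/3$. \qed

\subsection{Proof of Proposition~\ref{p:lan}}

By \eqref{eq:bv}, $\hat g-\nabla F_n(\tilde\theta)=O_p((nM)^{-\gamma/2})$. This is $o_p(n^{-1/2})$ because
\begin{equation}\label{eq:scale}
\sqrt n\,(nM)^{-\gamma/2}=\big(n^{1/(k-1)}/M\big)^{\gamma/2}.
\end{equation}
Thus \eqref{eq:onestep} gives $\hat S_n:=\sqrt n\{\hat g+\hat K_2(\tilde\theta-\theta_*)\}=S_n+o_p(1)$. By definition,
\[
\hat\mu(\theta_*+t/\sqrt n)-\hat\mu(\theta_*)=\hat S_n^\top t-\tfrac12t^\top\hat K_2t,\qquad\sqrt n\,\hat K_2(\hat\theta-\theta_*)=\hat S_n .
\]
All claims now follow from Proposition~\ref{p:pilot} and Slutsky's lemma. \qed

\section{Proofs for Section~\ref{sec:uq}}

Write $r_n=r_n(z)$. The function maximized in \eqref{eq:r} is strictly concave, with slope $+\infty$ at $0$ and $-\infty$ at $z$. Hence $b_n\in(0,z)$ and, with $a_n=(z^2-b_n^2)^{1/2}$,
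\begin{equation}\label{eq:foc}
b_n^{2-\gamma}/a_n=\gamma B_n/A_n .
\end{equation}
Define
\begin{equation}\label{eq:tb}
t_n=\gamma B_nb_n^{\gamma-1}=\frac{\gamma C_k\|u\|\sigma}{h_n\sqrt{nM}},\qquad
\beta_n=(1-\gamma)B_nb_n^\gamma=(1-\gamma)C_k\|u\|Lh_n^{k-1}.
\end{equation}
By \eqref{eq:foc}, $(A_n,t_n)$ is proportional to $(a_n,b_n)$, which has length $z$. Therefore
\begin{equation}\label{eq:dual}
r_n=a_nA_n+b_nt_n+\beta_n=z\sqrt{A_n^2+t_n^2}+\beta_n .
\end{equation}
Note also that $h_n\to0$, $r_n\to0$ and $r_n\ge zA_n$.

\subsection{Proof of Proposition~\ref{p:main}(a)}

Proposition~\ref{p:pilot} gives $\hat u\to_pu$, $\hat A_n/A_n\to_p1$ and $\hat B_n/B_n\to_p1$. Since $r_n$ is increasing and homogeneous of degree one in $(A_n,B_n)$, we have $\hat r_n/r_n\to_p1$. The logarithm of the left side of \eqref{eq:foc} has derivative at least one with respect to $\log b_n$. Hence $\hat b_n/b_n\to_p1$, and so $\hat h_n/h_n\to_p1$. In particular, all nodes used in \eqref{eq:T} are within $o_p(1)$ of $\theta_*$.

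Let $\mathcal G$ be generated by the data and the pilot. Put
\[
Z=T-\E(T\mid\mathcal G),\qquad \Delta_n=\E(T\mid\mathcal G)-v^\top\tilde\theta-\hat u^\top\nabla F_n(\tilde\theta).
\]
Since $v=\hat K_2\hat u$, equation \eqref{eq:onestep} yields
\begin{equation}\label{eq:decomp}
T-v^\top\theta_*=u^\top S_n/\sqrt n+Z+\Delta_n+o_p(n^{-1/2}).
\end{equation}
Set $\omega=W/(\gamma C_k)$, so that $0<\omega\le1+\eta/2$. By \eqref{eq:bv}, \eqref{eq:tb}, Assumption~\ref{a:const} and $M_0=o(M)$,
\[
|\Delta_n|\le\{1+\eta/2+o_p(1)\}\beta_n,\qquad \Var(Z\mid\mathcal G)=\{1+o_p(1)\}\omega^2t_n^2 .
\]

Given $\mathcal G$, the variable $Z$ is a sum of at most $M$ independent centered terms. Each is a variable $\xi(\theta)$ times a coefficient of size $O_p(1/(h_nM\sqrt n))$. The sum of their third absolute moments, divided by $t_n^3$, is therefore $O_p(M^{-1/2})$. By the Berry--Esseen theorem, the conditional distribution function of $Z/(\omega t_n)$ converges uniformly to $\Phi$ in probability.

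As $S_n$ is $\mathcal G$-measurable, $(u^\top S_n/\sqrt V,\,Z/(\omega t_n))\Rightarrow\N(0,I_2)$. Let $s_n^2=A_n^2+\omega^2t_n^2$. Passing to subsequences along which $A_n/s_n$ converges, we obtain
\[
(u^\top S_n/\sqrt n+Z)/s_n\Rightarrow\N(0,1).
\]
By \eqref{eq:dual}, $zs_n+(1+\eta/2)\beta_n\le(1+\eta/2)r_n$. So, with probability tending to one, $(1+\eta)\hat r_n$ exceeds $zs_n$ plus the absolute values of the last two terms in \eqref{eq:decomp}. Each tail error is thus at most $\Phi(-z)+o(1)=\alpha/2+o(1)$. \qed

\subsection{Proof of Proposition~\ref{p:main}(b)}

Take $\Theta$ centered at zero. Put $\lambda=1-\eta/2$, so that $\lambda^2>1-\eta$, and put $\Sigma=K_2^{-1}K_1K_2^{-1}$, so that $V=v^\top\Sigma v$.

\emph{Data and mean functions.} Convolving $\varphi$ with a sufficiently narrow smooth probability density gives a smooth periodic $\psi$ with $\|\psi\|_\infty\le1$, $\|\psi^{(k)}\|_\infty\le1$ and $\psi'(0)\ge\lambda C_k$. Define
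\[
\delta=\frac{\lambda a_n\Sigma v}{\sqrt{nV}},\qquad
\epsilon=\lambda Lh_n^k=\frac{\lambda\sigma b_n}{\sqrt{nM}},\qquad
f(\theta)=\epsilon\,\psi\Big(\frac{u^\top\theta}{\|u\|h_n}\Big).
\]
Then $|f|\le\epsilon$, $|f|_2\to0$, $|f|_3=O(1)$ and $|f|_k\le L$. Both $\delta$ and $\nabla f(0)$ are $O(r_n)$, and
\[
v^\top\delta=\lambda a_nA_n,\qquad u^\top\nabla f(0)\ge\lambda^2B_nb_n^\gamma .
\]
Under sign $\pm$, let the $Y_i$ be iid $\N(\pm\delta,\Sigma)$ and let
\[
\mu_i(\theta)=m_0(\theta;Y_i)\pm f(\theta),\qquad m_0(\theta;y)=-\tfrac12(y-\theta)^\top K_2(y-\theta)-c(1+\|y\|^2),
\]
with $c$ chosen below.

For large $n$, $\E F_n$ is strongly concave uniformly in $n$, and its gradient at zero is $O(r_n)$. Its maximizer $\theta_*^\pm$ is therefore $O(r_n)$ and interior. The first-order condition and $|f|_2\to0$ give
\[
\theta_*^\pm=\pm\{\delta+K_2^{-1}\nabla f(\theta_*^\pm)\}=\pm\{\delta+K_2^{-1}\nabla f(0)\}+o(r_n).
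\]
Consequently, for large $n$,
\begin{equation}\label{eq:sep}
v^\top(\theta_*^+-\theta_*^-)\ge\{2\lambda^2-o(1)\}r_n>2(1-\eta)r_n .
\end{equation}

\emph{Likelihoods and simulation noise.} Let $p_\theta^\pm$ be the density of $\N(\theta-\theta_*^\pm\pm\delta,\Sigma)$. The data follow this model at $\theta_0=\theta_*^\pm$. Choose $c$, independent of $n$, so large that $p_\theta^\pm(Y_i)e^{-\mu_i(\theta)}\ge e^{\sigma^2/2}$ for all $\theta\in\Theta$ and all values of $Y_i$. With $\varrho=(nM)^{-2}$, there is then a solution $d_i(\theta)\ge0$ of
\[
(1-\varrho)e^{\sigma^2/2}+\varrho\cosh d_i(\theta)=p^\pm_\theta(Y_i)e^{-\mu_i(\theta)} .
\]
A run returns $\ell_i^S=\mu_i(\theta)+\zeta_i$ with conditionally independent $\zeta_i$. With probability $1-\varrho$, $\zeta_i$ is drawn from $\N(0,\sigma^2)$. Otherwise it equals $d_i(\theta)$ times a uniform random sign. The noise is centered, and $\E\{\exp\ell^S(\theta)\mid Y\}=\prod_ip_\theta^\pm(Y_i)$.

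\emph{Admissibility.} The gradients $\nabla\mu_i(\theta_*^\pm)=K_2(Y_i\mp\delta)$ are iid $\N(0,K_1)$. The Hessians equal $-K_2+o(1)$ uniformly, and all higher derivatives are those of $\pm f$. Also, $F_n(\theta)-F_n(0)\to_p-\frac12\theta^\top K_2\theta$ uniformly. These facts verify all conditions on the mean functions.

For the noise, $d_i(\theta)\le\log(2/\varrho)+C(1+\|Y_i\|^2)$, so $\sup_\theta n^{-1}\sum_i\varrho\,\{d_i(\theta)^2+d_i(\theta)^4\}\to_p0$. Hence $\sigma_n^2(\theta)\to_p\sigma^2$ uniformly, and
\[
\E\{\xi(\theta)^4\mid Y\}\le3\sigma_n^4(\theta)+n^{-2}\sum_i\E(\zeta_i^4\mid Y)=O_p(1)
\]
uniformly. The normalized sum of block variances equals $\sigma_n^2(\theta)$. Both sequences are therefore admissible.

\emph{A bound for all sequential designs.} Let $\Prob_\pm$ be the law of everything that a given procedure observes. Replacing every $\zeta_i$ by a $\N(0,\sigma^2)$ variable changes this law by at most $nM\varrho\to0$ in total variation.

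After that replacement, the runs can be generated as follows. Take $G_{mi}$ iid $\N(\pm\epsilon,\sigma^2)$ and $G'_{mi}$ iid $\N(0,1)$, independent of each other and of $Y$. When the $m$th run is requested at $\theta_m$, put $\rho_m=f(\theta_m)/\epsilon\in[-1,1]$ and return
\[
m_0(\theta_m;Y_i)+\rho_mG_{mi}+\sigma\sqrt{1-\rho_m^2}\,G'_{mi},\qquad i=1,\dots,n.
\]
Given the past, this has the correct law under either sign, and the rule itself does not involve the sign. The observations are thus one and the same randomized function of $(Y,G)$ under both signs.

The two Gaussian laws of $(Y,G)$ have a common covariance and opposite means. The squared Mahalanobis norm of either mean is
\[
n\delta^\top\Sigma^{-1}\delta+nM\epsilon^2/\sigma^2=\lambda^2(a_n^2+b_n^2)=\lambda^2z^2 .
\]
It follows that
\begin{equation}\label{eq:tv}
\sup_E|\Prob_+(E)-\Prob_-(E)|\le2\Phi(\lambda z)-1+o(1).
\end{equation}

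\emph{Conclusion.} Suppose that an interval had the properties excluded in part (b), and let $E=\{\overline T<v^\top\theta_*^+\}$. Then $\Prob_+(E)\le\alpha/2+o(1)$. By \eqref{eq:sep}, $E$ occurs whenever $\underline T\le v^\top\theta_*^-$ and the half-width is at most $(1-\eta)r_n$. Hence $\Prob_-(E)\ge1-\alpha/2-o(1)$. Since $1-\alpha=2\Phi(z)-1$ and $\lambda<1$, this contradicts \eqref{eq:tv}. \qed

\subsection{Proofs of Corollaries~\ref{c:regimes} and~\ref{c:all}}

The three equivalents in Corollary~\ref{c:regimes} follow from \eqref{eq:r} and \eqref{eq:scale}. If $\kappa<\infty$, then $B_n/A_n$ is bounded away from zero. Taking a small fixed $b>0$ in \eqref{eq:r} gives $\liminf r_n/(zA_n)>1$. An estimator satisfying \eqref{eq:oracle} would make $v^\top\hat\theta\pm zA_n$ equal-tailed, contrary to Proposition~\ref{p:main}(b).

For Corollary~\ref{c:all}, an interval with coverage $1-\alpha$ is equal-tailed at level $1-2\alpha$, which gives the lower bound. The bound on the ratio holds because
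\[
r_n(z)/z=\max_{0\le s\le1}\big\{A_n\sqrt{1-s^2}+B_nz^{\gamma-1}s^\gamma\big\}
\]
is nonincreasing in $z$.

Now let $k=3$ and $\log n\ll M\ll\sqrt n$. Then $b_n\to z$, $A_n/t_n\to0$, $\beta_n/t_n\to z/2$ and $r_n/t_n\to3z/2$. With the central difference, $\omega=1$ and $|\Delta_n|/t_n\le z/2+o_p(1)$. In \eqref{eq:decomp}, the first and last terms are $o_p(t_n)$, $\Delta_n$ is $\mathcal G$-measurable, and $Z/t_n$ is conditionally asymptotically standard normal. The noncoverage probability is therefore at most
\[
\sup_{|x|\le z/2}\Prob\{|\N(x,1)|>3z/2\}+o(1)=\Phi(-z)+\Phi(-2z)+o(1).
\]
At $z=1.65$ the limit is less than $0.04948+0.00049<0.05$. Finally, $r_n(1.65)/r_n(z_{0.05})\to(1.65/z_{0.05})^{2/3}<1.003$. \qed

\subsection{Proof of Proposition~\ref{p:fixed}}

The proof is a Baire category argument, modeled on that of the uniform boundedness principle. Let $\Prob_f$ be the law of everything observed. The law of the data does not depend on $f$, because $f(0)=0$. Two normal laws with a common mean and variances $s,s'\ge1/2$ have Kullback--Leibler divergence at most $(s-s')^2/(2ss')\le2(s-s')^2$. The chain rule over the $nM$ simulated variables and Pinsker's inequality give
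\begin{equation}\label{eq:pinsker}
\sup_E|\Prob_f(E)-\Prob_{\tilde f}(E)|\le\sqrt{nM}\,\|f-\tilde f\|_\infty .
\end{equation}
The derivative of $2\theta+f'(\theta)$ lies in $[3/2,5/2]$, so $\theta_*(f)$ is continuous in $f$. Together with \eqref{eq:pinsker} and Fatou's lemma, this shows that each set
\[
\mathcal A_N=\big\{f\in\mathcal U:\ \Prob_f\{\sqrt n\,|T_n-\theta_*(f)|>N\}\le1/4\text{ for all }n\big\},\qquad N=1,2,\dots,
\]
is closed in $\mathcal U$. Every $f$ at which $T_n$ is $\sqrt n$-consistent belongs to some $\mathcal A_N$. As $\mathcal U$ is open in a Banach space, it suffices by Baire's theorem to show that each $\mathcal A_N$ has empty interior.

Suppose that $\mathcal A_N$ contains a closed ball of radius $c$ about $f$. Put $\epsilon=1/(4\sqrt{nM})$, $\omega=(c/\epsilon)^{1/k}$ and
\[
\psi(\theta)=\frac\epsilon2\big[\sin\{\omega(\theta-\theta_*(f))\}+\sin\{\omega\theta_*(f)\}\big].
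\]
Then $\psi(0)=0$, $\|\psi\|_\infty\le\epsilon$ and, for large $n$, $\|\psi\|_{C^k}\le c$. So $f+\psi\in\mathcal A_N$. Since $\psi'(\theta_*(f))=\epsilon\omega/2$,
\[
|\theta_*(f+\psi)-\theta_*(f)|\ge\epsilon\omega/5=c^{1/k}\epsilon^\gamma/5 .
\]
By \eqref{eq:scale}, this exceeds $2N/\sqrt n$ for infinitely many $n$. For such $n$, the event $\{\sqrt n\,|T_n-\theta_*(f)|\le N\}$ has probability at least $3/4$ under $f$ and at most $1/4$ under $f+\psi$. But \eqref{eq:pinsker} bounds the difference by $1/4$, a contradiction. \qed

\section{Proof of Proposition~\ref{p:pf}}

\emph{The particle chain.} Extend $Y$ to a two-sided stationary sequence. Since $q_{\theta_0}$ is bounded below, $Y$ is $\phi$-mixing at a geometric rate, and hence ergodic. Given $Y$, the particle vector $\mathbf X_i=(X_i^1,\dots,X_i^J)$ is a Markov chain. Its kernel $Q_i$ has density
\[
\prod_{j=1}^J\frac{\sum_lg_\theta(Y_{i-1}\mid x^l)\,q_\theta(x^l,x'^j)}{\sum_lg_\theta(Y_{i-1}\mid x^l)}
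\]
with respect to $\nu^{\otimes J}$. This density is bounded below by a positive constant, and its $\theta$-derivatives up to order $k$ are bounded. So $Q_i$ contracts the total variation norm of signed measures of mass zero by a factor $\rho\in(0,1)$ that is free of $i$, $\theta$ and $Y$.

Write $\pi_i$ for the conditional law of $\mathbf X_i$, and write $\ell_i^S=G_i(\mathbf X_i)$. The functions $G_i$ and their derivatives up to order $k$ are bounded, and $\mu_i=\pi_i(G_i)$.

\emph{Derivatives and forgetting.} For a multi-index $a$ with $|a|\le k$,
\[
\partial^a\pi_i=(\partial^a\pi_{i-1})Q_i+\sum_{b<a}\binom ab(\partial^b\pi_{i-1})\,\partial^{a-b}Q_i .
\]
For $a\ne0$ the measure $\partial^a\pi_{i-1}$ has mass zero. Induction on $|a|$ therefore gives $\|\partial^a\pi_i\|\le\rho\|\partial^a\pi_{i-1}\|+C$, so all these norms are uniformly bounded.

Now compare two filters, each started at or before time $i-m$. Their differences satisfy the same recursion and have mass zero for every $a$, including $a=0$. The same induction bounds the differences at time $i$ by $C(1+m)^{|a|}\rho^m\le C\rho_1^m$, for a fixed $\rho_1\in(\rho,1)$.

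Let $\mu_i^{(m)}$ be the version of $\mu_i$ for a filter started at time $i-m$. It depends only on $Y_{i-m:i}$. The preceding bound shows that it has a stationary ergodic limit $\bar\mu_i$ in $C^k(\Theta)$, with
\begin{equation}\label{eq:forget}
\|\bar\mu_i\|_{C^k}\le C,\qquad\|\mu_i^{(m)}-\bar\mu_i\|_{C^k}\le C\rho_1^m,\qquad\sum_{i\ge1}\|\mu_i-\bar\mu_i\|_{C^k}\le C.
\end{equation}
The ergodic theorem in the separable Banach space $C^k(\Theta)$ gives $F_n\to F:=\E\bar\mu_0$ almost surely. Also, $\|\E F_n-F\|_{C^k}=O(1/n)$. This proves all derivative bounds in the assumptions, the convergence of $H_n$, and the identifiability condition.

\emph{Simulation noise.} Contraction gives $|c_{i,l}(\theta)|\le C\rho^l$ for the conditional covariance $c_{i,l}(\theta)$ of $\ell_i^S$ and $\ell_{i+l}^S$. This proves the variance bounds in Assumptions~\ref{a:id} and~\ref{a:block}.

With $G_{i,l}=Q_{i+1}\cdots Q_{i+l}G_{i+l}$, which depends on the data only through $Y_{i:i+l}$, we have
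\[
c_{i,l}=\pi_i(G_iG_{i,l})-\pi_i(G_i)\,\pi_i(G_{i,l}).
\]
For fixed $l$, forgetting shows that $c_{i,l}$ is within $C\rho_1^i$ of a bounded stationary ergodic sequence in $C(\Theta)$. Its averages over $i$ thus converge uniformly to a continuous nonrandom function. Summing over $l$, with the bound $C\rho^l$, gives $\sigma_n^2\to\sigma_\infty^2$ uniformly.

Given $Y$, the Doob martingale of $\ell^S$ along the particle chain has increments bounded by $C\sum_l\rho^l$. Azuma's inequality then gives $\E\{\xi(\theta)^4\mid Y\}\le C$. This completes Assumption~\ref{a:const}.

\emph{Sampling error.} We use the following consequence of \cite[Theorem 21.1]{Bil}. Let a centered, square integrable stationary sequence be a function of a stationary sequence whose mixing coefficients satisfy $\sum_m\phi_m^{1/2}<\infty$. Suppose that its $L^2$ distances from functions of the coordinates within lag $m$ are summable over $m$. Then its covariances are absolutely summable and, when their sum is positive, the central limit theorem holds with that variance.

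The vectors $\nabla\bar\mu_i(\theta_*)$ are centered, because $\nabla F(\theta_*)=0$. By \eqref{eq:forget}, the theorem applies to each of their linear combinations. Hence $K_1$ exists and, when it is positive definite, $S_n\Rightarrow\N(0,K_1)$.

It remains to check the block limit. Define $\bar\Gamma_l$ and $\Gamma_l'$ like $\Gamma_l$, using $\bar\mu_i$ and $\mu_i^{(R)}$ respectively. All three vectors are bounded by $CR$. By \eqref{eq:forget}, the three corresponding versions of $n^{-1}\sum_l\Gamma_l\Gamma_l^\top$ differ by at most $C(R/n+R\rho_1^R)\to0$. The version with $\bar\Gamma_l$ has expectation tending to $K_1$, by summability of the covariances. Finally, $\Gamma_l'$ depends only on the observations in its own block and the $R$ preceding ones. Geometric mixing therefore bounds the variance of each entry of the version with $\Gamma_l'$ by $Cn^{-2}(n/R)R^4\to0$. This proves Assumption~\ref{a:block}. \qed

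\end{document}
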